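# The Price of Two Layers: Sharp Sample Complexity for Deep Teachers and Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sun and Srikant showed that every local minimum of a mildly overparameterized two-layer ReLU network with weight decay has small test error. Their bound needs a two-layer teacher with margin $\gamma$ and a noise rate $\varepsilon$ well below $\gamma$. We determine the cost of dropping either requirement.

For a teacher of any depth and width, $\exp(\gamma^{-2/3+o(1)})$ samples give test error $O(\varepsilon)+o(1)$ at every local minimum. The exponent $2/3$ is optimal, even for noiseless data and a three-layer teacher. For a two-layer teacher, the noise rate tolerated with $n$ samples is of order $\gamma(\ln n)^{3/2}$, up to absolute constants. A third layer in the trained network avoids both exponential lower bounds.

Finally, if the teacher's first layer has filters of constant size, test error $\varepsilon+\gamma$ can be reached on every distribution in time $\mathrm{poly}(d)\exp(\gamma^{-2/3+o(1)})$. No statistical query algorithm has a smaller exponent.

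## 1 Introduction

One goal of the theory of mildly overparameterized networks is to bound the test error on generic data. Liang, Sun and Srikant [1] obtained such a bound for two-layer ReLU networks with $n+1$ neurons and generic weight decay coefficients. Suppose that a two-layer network of unit norm has margin $\gamma$ on all but an $\varepsilon$ fraction of the data. Then every local minimum has test error
$$O\Big(\frac{\varepsilon}{\gamma}+\frac{\ln n}{\gamma\sqrt n}\Big).$$

This leaves out data whose margin is achieved only by a deep network, and data with $\varepsilon\ge\gamma$. Two-layer networks are universal approximators, so they eventually learn such data. We ask how many samples they need.

Our main result is that a network of any depth with normalized margin $\gamma$ can be replaced by a two-layer network with normalized margin $\exp(-\gamma^{-2/3+o(1)})$. The bound does not depend on the depth, the widths or the input dimension, and it is attained at depth three. Thus the largest advantage that depth can have over two layers is already present, up to the $o(1)$ term, with one extra layer.

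The same exponent governs label noise. For a two-layer teacher and a small noise rate, the sample size at which training starts to succeed satisfies $\ln n\asymp(\varepsilon/\gamma)^{2/3}$, up to an additive $O(\ln(1/\gamma))$.

The exponent comes from balancing two costs. A two-layer network can localize the input along $k$ directions with norm about $e^{k}$. If these are the leading singular directions of the teacher's first layer, that layer then varies by only $k^{-1/2}$. We show that the rest of the teacher, however deep, can be replaced on such a set by a polynomial of degree about $k^{-1/2}/\gamma$. The two costs agree at $k=\gamma^{-2/3}$.

### 1.1 Relationship to prior work

- *Landscape and Generalization:* We follow [1] in passing from an inactive neuron to a dual inequality, and from there to the test error. Haeffele and Vidal [2] used zero subnetworks and regularizers of matching degree to certify optimality. We find the inactive block by a concavity argument that covers both of our architectures.

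- *Depth Separation:* Separations between depths two and three that are exponential in the dimension are known for width [3, 4, 5] and for norm [6, 7]. The closest work is [7], which also separates sample complexities. On the positive side, [8] approximates Lipschitz radial functions to accuracy $\delta$ with width $\exp(O(\delta^{-9}\ln(d/\delta)))$. For our class, discarding the small singular values of the first layer gives the elementary bound $\exp(\tilde O(\delta^{-2}))$. We are not aware of published matching bounds in terms of the margin.

- *Label Noise:* For halfspaces, Daniely, Linial and Shalev-Shwartz [9] showed that efficient kernel learners amplify noise by $1/(\gamma\,\mathrm{polylog}(1/\gamma))$. This nearly matches the upper bound of [10]. We borrow from [9] the idea of placing noise so that it defeats low-degree polynomials. Our features are learned, and we identify the power of the logarithm.

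- *Computational Complexity Results:* Kernel methods learn margin halfspaces [11] and norm-bounded two-layer networks [12] in time exponential in the inverse margin or inverse accuracy. Our algorithm uses $L^1$ regression as in [13], with the small filters of [1].

- *Tools:* The use of small singular values to remove the dependence on depth is related to [14]. Lemma 4 is a version of the classical logarithmic estimate for Lipschitz functions of operators; see [15]. Passing from Fourier measures to neurons goes back to Barron [16]. The proof of Theorem 2 is in the spirit of hardness amplification for approximate degree [17].

## 2 Preliminaries

**Notation.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$, $|\cdot|$ the Euclidean norm and $\sigma(t)=\max(t,0)$. We include biases by writing $\tilde x=(x,1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. With the same convention, for $\delta\le 1/20$ put
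$$\Gamma(\delta)=\exp\big(C\sqrt{\ln(1/\delta)\ln\ln(1/\delta)}\big)=\delta^{-o(1)}.$$

**Trained networks.** A trained network is a sum of $m$ blocks, $f(x;\theta)=\sum_{j=1}^m f_0(x;\theta_j)$. Each block has a penalty $V(\theta_j)$. Except in Section 6, a block is a single neuron:
$$f_0(x;a,w)=a\,\sigma(w^\top\tilde x),\qquad V(a,w)=\tfrac12(a^2+|w|^2).$$
The norm $\|f\|_*$ of a two-layer network is $\sum_j|a_j||w_j|$. It equals the total penalty once each neuron is rescaled so that $|a_j|=|w_j|$.

**Loss and error.** Let $\ell(t)=\ln(1+e^t)$. For $n\ge3$ independent samples, define
$$L_n(\theta;\lambda)=\sum_{i=1}^n\ell(-y_if(x_i;\theta))+\sum_{j=1}^m\lambda_jV(\theta_j),\qquad R(\theta)=\mathbb P(Yf(X;\theta)\le0).$$
For two layers, this is the objective of [1] on the inputs $\tilde x_i$.

**Success and collapse.** Put $\lambda_0=\sqrt n\ln n$, the value used in [1].

We say that *every local minimum* has a property if the following holds for each $m\ge n+1$. With probability at least $1-1/n$, for almost every $\lambda\in(\lambda_0/2,\lambda_0)^m$, all local minima of $L_n(\cdot;\lambda)$ have the property.

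We say that two-layer *training collapses* if the following holds with probability at least $1-1/n$. For every $m$ and every $\lambda$ with $\min_j\lambda_j\ge C\sqrt{n\ln n}$, the only local minimum is $\theta=0$. For large $n$ this range of $\lambda$ contains the previous one.

Our lower bounds control the largest correlation between the label and a neuron,
$$\alpha=\sup_{|w|=1}\big|\mathbb E[Y\sigma(w^\top\tilde X)]\big|.$$
Since $|\mathbb EY|\le\alpha$, any constant prediction has error at least $(1-\alpha)/2$.

## 3 Assumptions

For $L\ge2$, let $\mathcal H_L$ consist of the scalar networks
$$F(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\tilde x)),\qquad \|W_l\|_F\le1\ \text{ for all } l,$$
of arbitrary finite widths. Put $\mathcal H=\bigcup_L\mathcal H_L$.

**Assumption 1 (Data distribution).** We have $X\in\mathbb B$ and $Y\in\{-1,1\}$. For some $\gamma\in(0,1/20]$ and $\varepsilon\in[0,1/2)$, a teacher $F\in\mathcal H$ satisfies $\mathbb P(YF(X)\ge\gamma)\ge1-\varepsilon$.

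**Remark:** By homogeneity, $\gamma$ is the margin divided by the product of the Frobenius norms. This is the normalization associated with weight decay. The class $\mathcal H_2$ is the unit ball of $\|\cdot\|_*$, so $L=2$ gives the assumption of [1].

## 4 All Local Minima Learn Teachers of Any Depth

We begin with the approximation result on which the section rests.

**Theorem 1.** Let $F\in\mathcal H$, let $\varphi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\varphi(0)=0$, and let $0<\delta\le1/20$. There is a two-layer network $f$ with
$$\sup_{\mathbb B}|f-\varphi\circ F|\le\delta,\qquad \|f\|_*\le\exp\big(\Gamma(\delta)\,\delta^{-2/3}\big).$$

**Corollary 1.** Under Assumption 1, every local minimum satisfies
$$R(\theta)\le C\varepsilon+\exp\big(\Gamma(\gamma)\,\gamma^{-2/3}\big)\frac{\ln n}{\sqrt n}.$$

**Remark:** Both statements are proved in Appendix C. The noise term has no factor $1/\gamma$.

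The exponent cannot be lowered, even if the labels are noiseless and only the sign of the teacher has to be reproduced.

**Theorem 2.** For every $\gamma\le c$, some distribution in dimension $O(\gamma^{-2/3})$ satisfies Assumption 1 with $\varepsilon=0$ and $F\in\mathcal H_3$, and has
$$\alpha\le\exp\big(-c\,\gamma^{-2/3}/\ln(1/\gamma)\big).$$
Training collapses whenever $n\le\alpha^{-2}$.

**Remarks:** See Appendix D for the proof.

(1) Every two-layer network has $\mathbb E[Yf(X)]\le\alpha\|f\|_*$, so the best two-layer margin on this distribution is at most $\alpha$. Theorem 1 with $\delta=\gamma/2$ gives the matching lower bound on that margin.

(2) For weaker regularization we obtain a statement about the test loss. By convexity, $\mathbb E\,\ell(-Yf)\ge\ln2-\alpha\|f\|_*/2$. Equation (2) below gives $\|f\|_*\le n/\min_j\lambda_j$ at any local minimum. So the test loss stays trivial until $n/\min_j\lambda_j$ is exponentially large.

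## 5 How Much Label Noise Can Two Layers Tolerate?

For a two-layer teacher, polynomially many samples suffice when there is no noise. The next two theorems determine the effect of noise up to constants.

**Theorem 3.** Under Assumption 1 with $F\in\mathcal H_2$ and $n\ge\gamma^{-C}$, every local minimum satisfies
$$R(\theta)\le C\varepsilon\Big(1+\frac1{\gamma(\ln n)^{3/2}}\Big)+Cn^{-1/4}.$$

**Theorem 4.** Let $180\gamma\le\varepsilon\le1/4$ and $k=\lfloor(\varepsilon/(180\gamma))^{2/3}\rfloor$. Some distribution in dimension $2k+2$ satisfies Assumption 1 with $F\in\mathcal H_2$, has $|F(X)|\ge\gamma$ almost surely, and has $\alpha\le\sqrt2\,(2/3)^k$. Training collapses whenever $n\le\frac12(9/4)^k$.

**Remarks:** The proofs are in Appendices E and F.

(1) Suppose that $n\ge\gamma^{-C}$ and $\gamma(\ln n)^{3/2}\le c$. At noise rate $c\gamma(\ln n)^{3/2}$, every local minimum has error below $0.01$. At noise rate $C\gamma(\ln n)^{3/2}$, the trained network can be identically zero. With polynomially many samples, the term $\varepsilon/\gamma$ of [1] can therefore be improved only logarithmically.

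(2) The clean labels in Theorem 4 record whether $X$ lies in a ball. The trained architecture represents this classifier with margin $\gamma$, yet it fails at its global minimum.

## 6 A Third Layer Avoids Both Lower Bounds

Now take blocks of the form
$$f_0(x;b,a,W)=b\,\sigma\big(a^\top\sigma(W\tilde x)\big),\qquad V(b,a,W)=\Big(\frac{b^2+|a|^2+\|W\|_F^2}{3}\Big)^{3/2},$$
where $W$ has at least $16\gamma^{-2}\ln(4n)+2$ rows. With $m=n+1$, the network needs $O(n\gamma^{-2}\ln n)$ neurons.

**Theorem 5.** Under Assumption 1, every local minimum of this network satisfies

1. $R(\theta)\le C\varepsilon+\dfrac{C\ln n}{\gamma\sqrt n}$ if $F\in\mathcal H_2$;
2. $R(\theta)\le\dfrac{C\varepsilon}{\gamma}+\dfrac{C\ln n}{\gamma\sqrt n}$ if $F\in\mathcal H_3$.

**Remark:** See Appendix G for the proof. On the distribution of Theorem 2, and on that of Theorem 4 with a small constant $\varepsilon$, three layers need only $\tilde O(\gamma^{-2})$ samples.

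## 7 A Training Algorithm for Small Filters

Say that the teacher has *filter size* $r$ if each first-layer neuron depends on at most $r$ coordinates of $x$. This includes the convolutional model of [1], for which that paper obtains the noise term $O(\varepsilon/\gamma)$ in polynomial time. Here the later layers are unrestricted, and the supports of the filters need not be known. In this section and in Appendix H, constants may depend on $r$.

### 7.1 Algorithm

Put $\eta=\gamma/(80\sqrt{2r})$, $D=\lceil\Gamma(\gamma)\gamma^{-2/3}\rceil$ and $B=(2+4\eta^{-3})^D$.

1. Round each coordinate of $x$ toward zero to a multiple of $\eta$. Let $S(x)$ be the set of pairs (coordinate, rounded value) with nonzero value.
2. Use the kernel $K(x,x')=(1+|S(x)\cap S(x')|)^D$. Minimize $\mathbb E|p(X)-Y|$ over its Hilbert ball of radius $B$ by $\lceil B^2(1+\eta^{-2})^D/\gamma^2\rceil$ steps of averaged projected stochastic gradient descent.
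3. Draw $t$ uniformly from $[-1,1]$ and output $\mathrm{sgn}(p(x)-t)$.

### 7.2 Performance and Complexity Analysis

**Theorem 6.** Under Assumption 1 with filter size $r$, the algorithm has expected test error at most $\varepsilon+\gamma$. It runs in time $\mathrm{poly}(d)\exp(\Gamma(\gamma)\gamma^{-2/3})$.

Conversely, let $\gamma\le c$. A statistical query algorithm with this error guarantee needs $\exp(c\gamma^{-2/3})$ queries or tolerance below $\exp(-c\gamma^{-2/3})$. This holds already for $r=1$ and $F\in\mathcal H_2$.

**Remark:** The proof is in Appendix H. The output is a kernel predictor, not a local minimum of $L_n$.

## 8 Conclusions

For two-layer networks with weight decay, a deep teacher and a constant rate of label noise have the same worst-case cost, namely $\exp(\gamma^{-2/3+o(1)})$ samples. With small filters, the same exponent governs the time needed to approach the teacher's error.

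Two questions remain. We do not know whether this running time is achievable with a fully connected first layer. Also, our lower bounds on the classification error require $\lambda_j\ge C\sqrt{n\ln n}$. Below that level they concern the test loss only.

## Appendix A: Two Lemmas on Local Minima

**Lemma 1.** Consider either architecture. Let $\kappa\in(0,1]$ and $B\ge1$, and let $G:\mathbb B\to[-1,1]$ satisfy $\mathbb P(YG(X)\ge\kappa)\ge1-\varepsilon$. Suppose that for every sample, some finite sum of blocks with total penalty at most $B$ is within $\kappa/2$ of $G$ at $x_1,\dots,x_n$. Then every local minimum satisfies
$$R(\theta)\le\frac C\kappa\Big(\varepsilon+\frac{B\ln n}{\sqrt n}\Big).$$

**Proof.** The output and the penalty of a block are positively homogeneous of the same degree. So we can scale a block in a way that multiplies both by any $t>0$.

**(1) Some block is zero.** For a closed parameter ball $K$ with rational center and radius, let $v_K(\lambda)=\min_{\theta\in K}L_n(\theta;\lambda)$. This function is finite and concave. Hence, for almost every $\lambda$, all the $v_K$ are differentiable at $\lambda$. Fix such a $\lambda$. For any minimizer $\theta$ over $K$, the vector $(V(\theta_j))_j$ is a supergradient of $v_K$. All minimizers over $K$ therefore share this vector.

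A local minimum $\theta$ is an interior minimizer over some $K$. Suppose all its blocks are nonzero. Since $m>n$, there is $u\ne0$ with $\sum_ju_jf_0(x_i;\theta_j)=0$ for all $i$. Scale block $j$ by $1+tu_j$. The predictions on the sample do not change, so $L_n$ is affine in $t$. By local minimality it is constant. For small $t\ne0$ we get a minimizer over $K$ with a different penalty vector, a contradiction.

**(2) Optimality conditions.** Put $\beta_i=\ell'(-y_if(x_i;\theta))\in(0,1)$ and $\beta=\sum_i\beta_i$. Replace the zero block by an arbitrary block $\theta'$ scaled by $t$, and differentiate at $t=0^+$. This gives
$$\sum_i\beta_iy_if_0(x_i;\theta')\le\lambda_0V(\theta').\tag{1}$$
Scaling all blocks together gives
$$\sum_j\lambda_jV(\theta_j)=\sum_i\beta_iy_if(x_i;\theta).\tag{2}$$

Let $E$ count the samples with $y_iG(x_i)<\kappa$. With probability at least $1-1/(2n)$, we have $E\le2\varepsilon n+C\ln n$. Also $\sum_i\beta_iy_iG(x_i)\ge\kappa\beta-2E$. Summing (1) over the blocks that approximate $G$ yields
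$$\beta\le(4E+2\lambda_0B)/\kappa.\tag{3}$$

**(3) Test error.** Since $\ell'(t)\le e^t$,
$$\beta_iy_if(x_i;\theta)\le\beta_i\ln(1/\beta_i)\le\beta_i\ln n+1/n.$$
By (2), the total penalty $P$ is at most $2\beta/\sqrt n+2\le4n$.

In the two architectures, $|a||w|\le V$ and $|b||a|\|W\|_F\le V$ respectively. By contraction, networks of total penalty at most $P_0$ have Rademacher complexity at most $CP_0/\sqrt n$. Apply the Rademacher bound [18, Chapter 26] to the bounded Lipschitz loss $\ell'$, with a union bound over the integers $P_0\le4n$. With probability at least $1-1/(2n)$,
$$R(\theta)\le2\,\mathbb E\,\ell'(-Yf(X;\theta))\le\frac{2\beta}n+C\,\frac{P+\sqrt{\ln n}}{\sqrt n}\le\frac{C\beta}n+C\sqrt{\frac{\ln n}n}.$$
Now use (3). ∎

**Lemma 2.** If $\alpha\le n^{-1/2}$, then training collapses.

**Proof.** By the Rademacher bound, with probability at least $1-1/n$, all unit vectors $w$ satisfy
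$$\Big|\sum_iy_i\sigma(w^\top\tilde x_i)\Big|\le n\alpha+C\sqrt{n\ln n}\le C_0\sqrt{n\ln n}.$$
Monotonicity of $\ell'$ gives $t\,\ell'(-t)\le t/2$ for all $t$. Equation (2) holds at any local minimum, for any $m$ and $\lambda$. Hence
$$\sum_j\lambda_jV(\theta_j)\le\tfrac12\sum_iy_if(x_i;\theta)\le\tfrac12C_0\sqrt{n\ln n}\,\sum_jV(\theta_j).$$
If every $\lambda_j\ge C_0\sqrt{n\ln n}$, this forces $\theta=0$. ∎

## Appendix B: From Fourier Measures to Neurons

For $g(x)=\int e^{i\xi^\top x}\,d\nu(\xi)$, let $\|g\|_{\mathcal F}$ be the total variation of $\nu$. We use the following standard facts.

- The norm is submultiplicative and does not increase under affine substitutions.
- The constant $1$, the Gaussian $e^{-|x|^2/2}$ and the tent $(1-|t|)_+$ have norm $1$.
- On $\mathbb R$, Cauchy–Schwarz and Plancherel give $\|g\|_{\mathcal F}\le\|g\|_{H^1}$. In particular, $\sigma$ agrees on $[-3,3]$ with a function of norm at most $C$.

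**Lemma 3.** Let $0<\eta\le1\le B$. Let $G:\mathbb R^d\to\mathbb R$ satisfy $|G(x)-G(x')|\le|T(x-x')|$ for a matrix $T$ with $\|T\|_F\le B$. Suppose $|G-g|\le\eta$ on $2\mathbb B$ and $\|g\|_{\mathcal F}\le B$. Then some two-layer network $f$ has $|G-f|\le8\eta$ on $\mathbb B$ and $\|f\|_*\le C(B/\eta)^5$.

**Proof.** Let $P$ project onto the right singular vectors of $T$ with singular value at least $\eta$. Its rank is at most $(B/\eta)^2$. For $x\in\mathbb B$ we have $|G(x)-g(Px)|\le2\eta$.

Let $Z\sim N(0,s^2P)$ with $s=(\eta/B)^2$. Then $\mathbb E|TZ|\le\eta$ and $\mathbb P(|Z|>1)\le(\eta/B)^2$. The difference $|g(Px+Z)-g(Px)|$ is at most $2\eta+|TZ|$ when $|Z|\le1$, and at most $2B$ otherwise. So $G$ is within $7\eta$ of
$$\mathrm{Re}\,\mathbb E\,g(Px+Z)=\mathrm{Re}\int e^{i(P\xi)^\top x}e^{-s^2|P\xi|^2/2}\,d\nu(\xi).$$

By Taylor's formula with integral remainder, $\cos(\omega t+b)$ is a mixture of neurons on $[-1,1]$ with total weight at most $C(1+\omega^2)$. The displayed function is therefore a mixture with total weight at most $CB(1+s^{-2})$. Discretizing the compact set of unit weight vectors costs at most another $\eta$. ∎

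## Appendix C: Proof of Theorem 1 and Corollary 1

### C.1 A commutator estimate

We identify a bounded function with its multiplication operator, and write $[N,q]=Nq-qN$.

**Lemma 4.** Let $\Psi:\mathbb R^p\to[-3,3]$ be 1-Lipschitz for the $\ell_1$ norm, and let $0<\eta\le1/2$. There is a continuous $\tilde\Psi$ with $|\tilde\Psi-\Psi|\le\eta$ and the following property. For every probability measure $\mu$, bounded self-adjoint operator $N$ on $L^2(\mu)$ and bounded real functions $q_1,\dots,q_p$,
$$\|[N,\tilde\Psi(q)]\|\le Cp\ln(p/\eta)\sum_i\|[N,q_i]\|.$$

**Proof.** Fix a real unit vector $e\in L^2(\mathbb R)$ whose Fourier transform is supported in $[-1,1]$, with $m_1=\int|t|e(t)^2dt<\infty$. For $\Omega\ge1$ put
$$e_v(z)=\prod_{i=1}^p\sqrt\Omega\,e(\Omega(z_i-v_i)),\qquad T_\Omega\Theta(v)=\int\Theta(z)e_v(z)^2\,dz.$$
The $T_\Omega$ are convolutions with probability densities, so they commute. Also $\|T_\Omega\Psi-\Psi\|_\infty\le m_1p/\Omega$.

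Define the isometry $U:L^2(\mu)\to L^2(\mu)\otimes L^2(\mathbb R^p)$ by $(Uf)(x,z)=f(x)e_{q(x)}(z)$. Multiplication by $T_\Omega\Theta(q)$ equals $U^*(I\otimes\Theta)U$. After a Fourier transform in $z$, the map $U$ multiplies by $\hat e_0(\xi)e^{-i\xi^\top q}$. Hence
$$\|(N\otimes I)U-UN\|\le\sup_{\|\xi\|_\infty\le\Omega}\|[N,e^{-i\xi^\top q}]\|\le\Omega\sum_i\|[N,q_i]\|,$$
where the last step is Duhamel's formula. Since $N\otimes I$ commutes with $I\otimes\Theta$,
$$\|[N,T_\Omega\Theta(q)]\|\le2\Omega\,\|\Theta\|_\infty\sum_i\|[N,q_i]\|.\tag{4}$$

Let $\Omega_*\ge1$ be the least power of two that is at least $2m_1p/\eta$. Put $\tilde\Psi=T_{\Omega_*}^2\Psi$, which is within $\eta$ of $\Psi$. Summing over powers of two,
$$\tilde\Psi=T_1(T_1\Psi)+\sum_{1\le\Omega<\Omega_*}(T_{2\Omega}+T_\Omega)(T_{2\Omega}-T_\Omega)\Psi.$$
We have $\|(T_{2\Omega}-T_\Omega)\Psi\|_\infty\le2m_1p/\Omega$. By (4), each of the $O(\ln(p/\eta))$ terms contributes at most $Cp\sum_i\|[N,q_i]\|$. ∎

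### C.2 Deep networks are locally polynomials of low degree

**Lemma 5.** Let $F,\varphi,\delta$ be as in Theorem 1. There are functions $g_i(x)=v_i^\top\sigma(W_1\tilde x)$ with $|v_i|\le1$ for $i\le M$, where $\ln M\le\Gamma(\delta)$, and a function $\Xi:\mathbb R^M\to[-3,3]$, such that:

1. $|\varphi(F(x))-\Xi(g(x))|\le7\delta$ on $2\mathbb B$;
2. on every cube $b+[-\rho,\rho]^M$, the function $\Xi$ is within $3\delta$ of a polynomial of degree at most $\Gamma(\delta)\rho/\delta$.

**Proof.** Put $\Lambda=\ln(1/\delta)$, $J=\lceil\sqrt{\Lambda/\ln\Lambda}\rceil$ and $H=\lceil\delta^{-2/J}\rceil$. Both $H$ and $(C\Lambda)^J$ are at most $\Gamma(\delta)$.

Let $h_l(x)$ be the vector of activations in hidden layer $l$. Call $v^\top h_l$ with $|v|\le1$ a *unit of level $l$*. Each unit is a 1-Lipschitz function of $W_1\tilde x$ and is bounded by $3$ on $2\mathbb B$.

**(1) Reducing the depth.** For $1\le l\le\min(J,L-1)$, let $q^{(l)}$ list the coordinates of $h_l$ along the top $H$ right singular vectors of $W_{l+1}$, or along all of them if there are fewer. The remaining singular values are at most $H^{-1/2}$. For differences between two points of $2\mathbb B$,
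$$|W_{l+1}\Delta h_l|\le|\Delta q^{(l)}|+H^{-1/2}|\Delta h_l|.$$
The last term is absent if $l+1=L$, since $W_L$ has one row.

Let $q$ concatenate these $p\le JH$ units. Every layer is 1-Lipschitz and $|\Delta h_1|\le4$. Iterating gives
$$|\Delta F|\le\|\Delta q\|_1+4H^{-J/2}\le\|\Delta q\|_1+4\delta.$$
Let $\Psi(v)$ be $\inf_{x\in2\mathbb B}\{\varphi(F(x))+\|v-q(x)\|_1\}$, truncated to $[-3,3]$. Then $\Psi$ is 1-Lipschitz for $\ell_1$, and $|\Psi\circ q-\varphi\circ F|\le4\delta$ on $2\mathbb B$.

**(2) Reducing the width.** By homogeneity and Cauchy–Schwarz, a unit of level $l+1$ has the form $\sum_i a_i\sigma(u_i)$, with units $u_i$ of level $l$ and $\sum_i|a_i|\le1$.

Put $\eta=\delta/(pJ)$. Only $O(\eta^{-2})$ singular values of $W_1$ exceed $\eta/12$. So $\{W_1\tilde x:x\in2\mathbb B\}$ has an $\eta$-net of size $\exp(C\eta^{-3})$. Sample $s=\lceil C\eta^{-5}\rceil$ terms with probabilities proportional to $|a_i|$. By Hoeffding's inequality and a union bound, some $s$-term combination of the same form has error at most $\eta$ on the net. Its error on $2\mathbb B$ is then at most $3\eta$.

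Apply this recursively. Each coordinate of $q$ is within $3J\eta$ of a tree of depth less than $J$ and fan-in $s$, whose leaves are units of level one. Let $g_1,\dots,g_M$ be all the leaves, so that $M\le ps^J$ and $\ln M\le\Gamma(\delta)$. Replace $\sigma$ in the trees by $\min(\sigma,3)$, which changes nothing on $2\mathbb B$. Let $\Xi$ be $\Psi$ composed with the trees. The total error is at most $4\delta+3pJ\eta=7\delta$, which proves the first claim.

**(3) Polynomial approximation.** Apply Lemma 4 to $\Psi$ with accuracy $\delta$, and to $\min(\sigma,3)$ with accuracy $\eta$. Composing the results gives a continuous $\tilde\Xi$ within $2\delta$ of $\Xi$. Write $t_i$ for the coordinates of $\mathbb R^M$. Induction along the trees shows that, for every $\mu$ on the cube and every $N$,
$$\|[N,\tilde\Xi]\|\le Cp^2\Lambda\,(C\Lambda)^J\max_i\|[N,t_i]\|.\tag{5}$$

Let $\Delta$ be the uniform distance on the cube from $\tilde\Xi$ to the polynomials of degree at most $D$, and assume $\Delta>0$. By duality, $\Delta=\int\tilde\Xi\,\psi\,d\mu$ for a probability measure $\mu$ on the cube and a sign function $\psi$ that is orthogonal to those polynomials.

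Let $\Pi_l$ project $L^2(\mu)$ onto the polynomials of degree at most $l$, and put
$$N=\sum_{l=0}^D(I-\Pi_l).$$
Then $N1=0$ and $N\psi=(D+1)\psi$. Multiplication by $t_i-b_i$ is self-adjoint, has norm at most $\rho$, and raises degrees by at most one. It is therefore block tridiagonal with respect to the eigenspaces of $N$. Its commutator with $N$ is the difference of its two off-diagonal parts, so $\|[N,t_i]\|\le2\rho$. By (5),
$$(D+1)\Delta=\langle\psi,[N,\tilde\Xi]1\rangle\le\Gamma(\delta)\rho.$$
Taking $D=\lfloor\Gamma(\delta)\rho/\delta\rfloor$ gives $\Delta\le\delta$. ∎

### C.3 Proof of Theorem 1

Put $k=\lceil\delta^{-2/3}\rceil$. Let $u_1,\dots,u_k$ be the top right singular vectors of $W_1$, or all of them if there are fewer. The functions
$$\tau_z(x)=\prod_i\big(1-|k\,u_i^\top\tilde x-z_i|\big)_+,\qquad z_i\in\mathbb Z,$$
form a partition of unity, and $\|\tau_z\|_{\mathcal F}\le1$. At most $(6k+1)^k$ of them are nonzero somewhere on $2\mathbb B$.

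If $x,x'\in2\mathbb B$ lie in the support of the same $\tau_z$, then
$$|W_1(\tilde x-\tilde x')|\le2/k+4/\sqrt k\le\rho:=6/\sqrt k.$$
On that set, the vector $g(x)$ of Lemma 5 stays in a cube $b_z+[-\rho,\rho]^M$ with $\|b_z\|_\infty\le3$. Lemma 5 gives polynomials $P_z$ of degree at most $D\le\Gamma(\delta)\delta^{-2/3}$, bounded by $4$ on $[-1,1]^M$, such that
$$\Big|\varphi\circ F-\sum_z\tau_z\,P_z\big((g-b_z)/\rho\big)\Big|\le10\delta\quad\text{on }2\mathbb B.$$

The coefficients of $P_z$ have absolute sum at most $4(6(M+1))^D$. Indeed, its Chebyshev expansion has at most $(M+1)^D$ terms, each with coefficient at most $4\cdot2^D$. Each product of Chebyshev polynomials that occurs has absolute coefficient sum at most $3^D$.

Each $g_i$ lies in $\mathcal H_2$, so it agrees on $2\mathbb B$ with a function of Fourier norm at most $C$. Hence the sum above agrees on $2\mathbb B$ with a function of Fourier norm at most
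$$4(6k+1)^k(CM\sqrt k)^D\le\exp\big(\Gamma(\delta)\delta^{-2/3}\big).$$
Apply Lemma 3 with $T$ equal to the first $d$ columns of $W_1$. The resulting error is $80\delta$, and replacing $\delta$ by $\delta/80$ completes the proof. ∎

### C.4 Proof of Corollary 1

Let $\varphi$ be truncation to $[-\gamma,\gamma]$, and apply Theorem 1 with $\delta=\gamma/2$. Then use Lemma 1 with $G=(\varphi\circ F)/\gamma$ and $\kappa=1$. ∎

## Appendix D: Proof of Theorem 2

The label will be a parity that can be read from any one of many integer sums. We reweight the inputs so that half of these sums are bounded, while the label stays nearly uncorrelated with every plane wave.

Let $z$ be uniform on $\{-1,0,1\}^d$, and put $y(z)=(-1)^{\sum_i\sigma(z_i)}$. For a uniformly random $\chi\in\{-1,1\}^{k\times d}$, define
$$T_j(z)=\sum_i\chi_{ji}\sigma(z_i),\qquad w(t)=\Big(\frac{\sin(\pi t/4)}{\pi t/4}\Big)^2,\qquad Q(z)=\prod_{j=1}^kw(T_j(z)).$$
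Note that $(-1)^{T_j}=y$ for every $j$. Call $z$ *bad* if at least $k/2$ indices have $|T_j|>64$. Put $Z=\mathbb E_zQ$ and $Z_{\rm bad}=\mathbb E_z[Q\,\mathbb 1_{\rm bad}]$. We have $Z>0$ because $Q(0)=1$.

**(1) Correlation with plane waves.** We have $w(t)=\mathbb Ee^{i\tau t}$, where $\tau$ has the triangular density on $[-\pi/2,\pi/2]$. Take independent copies $\tau_j$, and put
$$\eta_i=\sum_j\tau_j\chi_{ji},\qquad g(\eta)=\tfrac13\max_\xi\big|1+e^{-i\xi}-e^{i(\xi+\eta)}\big|.$$
By independence of the coordinates of $z$,
$$\sup_{\xi\in\mathbb R^d}\big|\mathbb E_z[yQe^{i\xi^\top z}]\big|\le A:=\mathbb E_\tau\prod_ig(\eta_i).$$

The function $g$ is continuous, periodic and at most $1$, with equality only when $\cos\eta=-1$. So $g\le g_0<1$ wherever $\cos\eta\ge-1/2$. For fixed $\tau$, the $\eta_i$ are independent and $\mathbb E_\chi\cos\eta_i=\prod_j\cos\tau_j\ge0$. Thus $\cos\eta_i\ge-1/2$ with probability at least $1/3$. It follows that $\mathbb E_\chi A\le e^{-c_0d}$ for an absolute constant $c_0>0$.

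**(2) Weight of the bad inputs.** Fix $z$. The $T_j$ are independent simple random walks of a common length at most $d$. Their largest atom $\pi_z\ge1/(d+1)$ is attained at $0$ or $1$. Since $w(1)=8/\pi^2$ and $w(t)\le16/(\pi t)^2$, for $d\ge2$ we have
$$a_z:=\mathbb E_\chi w(T_j)\ge\frac{8\pi_z}{\pi^2}\ge\frac1{2d},\qquad \mathbb E_\chi\big[w(T_j)\mathbb 1_{|T_j|>64}\big]\le\frac{\pi_z}{2\pi^2}\le\frac{a_z}{16}.$$
A union bound over sets of indices gives
$$\mathbb E_\chi[Q\,\mathbb 1_{\rm bad}]\le2^k16^{-k/2}a_z^k=2^{-k}\,\mathbb E_\chi Q.$$

Choose $k=\lfloor c_0d/\ln(4d)\rfloor$, which is at least $2$ for large $d$. Then $e^{-c_0d}\le2^{-k}(2d)^{-k}\le2^{-k}\,\mathbb E_\chi Z$. Hence some $\chi$ satisfies $A+Z_{\rm bad}\le2^{1-k}Z$, and we fix it.

**(3) The distribution.** Draw $z$ with probability proportional to $Q(z)$ among the inputs that are not bad. Put $X=z/\sqrt d$ and $Y=y(z)$. For all $\xi$,
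$$\big|\mathbb E[Ye^{i\xi^\top X}]\big|\le\frac{A+Z_{\rm bad}}{Z-Z_{\rm bad}}\le2^{2-k}.$$
A neuron with a unit weight vector agrees on $\mathbb B$ with a function of Fourier norm at most $C$. Therefore $\alpha\le C2^{-k}$.

**(4) The teacher.** Let $\phi$ interpolate the values $(-1)^t\mathbb 1_{|t|\le64}$ linearly between integers. Then $\phi(t)=\sum_{s=-65}^{65}c_s\sigma(t-s)$ with $|c_s|\le4$. On the support of the distribution,
$$Y\cdot\frac1k\sum_j\phi(T_j)=\frac1k\,\#\{j:|T_j|\le64\}\ge\frac12.$$

The average $\frac1k\sum_j\phi(T_j)$ is a three-layer network in $X$. Its first matrix is $I_{d+1}$. Its second matrix has the $131k$ rows $(\sqrt d\,\chi_j,-s)$, and its third has the entries $c_s/k$. The product of the three Frobenius norms is at most $C_1d^{3/2}$.

After normalization, the margin is at least $1/(2C_1d^{3/2})$. Take $d=\lfloor(2C_1\gamma)^{-2/3}\rfloor$ and apply Lemma 2. ∎

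## Appendix E: Proof of Theorem 3

To identify the power of $\ln n$, we need a bound with no logarithmic loss in the exponent.

**Lemma 6.** Let $F\in\mathcal H_2$, let $k\ge1$ be an integer and let $|\omega|\le k^{3/2}$. There is a function $g$ with $\|g\|_{\mathcal F}\le e^{Ck}$ and $|g-e^{i\omega F}|\le e^{-k}$ on $2\mathbb B$.

**Proof.** Write $F(x)=\sum_ja_j\sigma(u_j^\top x+b_j)$ with $|u_j|\le1$ and $\sum_j|a_j|\le1$. Put $S=\sum_j|a_j|u_ju_j^\top$. Then $\mathrm{tr}\,S\le1$ and $|F(x)-F(z)|\le|S^{1/2}(x-z)|$.

Let $s_i$ be the eigenvalues of $S$. Let $U$ be the span of the eigenvectors with $s_i>1/k$, so that $q=\dim U<k$. Let $A$ have the same eigenvectors as $S$, with eigenvalues $k^2\max(s_i,1/k)$. Put
$$Q(\xi)=e^{-\xi^\top A\xi/2},\qquad c_A=(2\pi)^{-q/2}\det(A|_U)^{1/2},\qquad D=100k,$$
and define
$$g_0(x)=c_A\int_{z\in U,\ |z|\le5}Q(x-z)\,e^{i\omega F(z)}\sum_{l<D}\frac{\big(i\omega(F(x)-F(z))\big)^l}{l!}\,dz.$$

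**(1) Accuracy.** Write $x=x_U+x_\perp\in2\mathbb B$, and put $v(x)=e^{-|x_\perp|^2/2}\in[e^{-2},1]$. As a function of $z$, $c_AQ(x-z)$ is $v^k$ times the density of $Z=x_U+A^{-1/2}G$, where $G$ is standard Gaussian in $U$. We have
$$\mathbb P(|Z|>5)\le\mathbb P(|G|>3\sqrt k)\le e^{-2k},\qquad |F(x)-F(Z)|\le\frac2{\sqrt k}+\frac{|G|}k.$$
Since $\mathbb E|G|^D\le(k+D)^{D/2}$, the expected Taylor remainder is at most $(13k)^D/D!\le e^{-2k}$. Thus $|g_0v^{-k}-e^{i\omega F}|\le2e^{-2k}$.

To remove the factor $v^k$, put
$$g=g_0\sum_{j=k}^{50k}\binom{50k}jv^{j-k}(1-v)^{50k-j}=g_0v^{-k}\,\mathbb P\big(\mathrm{Bin}(50k,v)\ge k\big).$$
By Chernoff's bound, the probability is at least $1-e^{-3k}$. So $|g-e^{i\omega F}|\le e^{-k}$. Since $\|v\|_{\mathcal F}\le1$, we also have $\|g\|_{\mathcal F}\le3^{50k}\|g_0\|_{\mathcal F}$.

**(2) Norm.** Let $G,G'$ be independent standard Gaussians in $\mathbb R^d$, and put $\zeta=G-iG'$. Every polynomial $P$ satisfies
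$$e^{-|\xi|^2/2}P(\xi)=\mathbb E\big[e^{iG'^\top\xi}P(\zeta)\big].$$
To see this, check it for $P(\xi)=e^{a^\top\xi}$ and differentiate in $a$. Consequently
$$\|QP\|_{\mathcal F}\le\mathbb E|P(A^{-1/2}\zeta)|.\tag{6}$$

Fix $z$. The increment of neuron $j$ from $z$ to $z+\xi$ is $k^{-1/2}\rho_j(\sqrt k\,u_j^\top\xi)$, where $\rho_j$ is 1-Lipschitz and vanishes at $0$. The function $\rho_j(t)/(1+t^2)$ has $H^1$ norm at most $C$. So the increment is $k^{-1/2}(1+k(u_j^\top\xi)^2)$ times a function of Fourier norm at most $C$.

Expand the $l$-th power over tuples of neurons, apply (6) to each tuple, and sum. This gives
$$\big\|Q\cdot(F(z+\cdot)-F(z))^l\big\|_{\mathcal F}\le(C/\sqrt k)^l\,\mathbb E\,T^l,\qquad T=1+k\,\zeta^*A^{-1/2}SA^{-1/2}\zeta.$$
The matrix $kA^{-1/2}SA^{-1/2}$ has eigenvalues $t_i=\min(s_i,1/k)$. Therefore
$$\mathbb E\,e^{kT/4}=e^{k/4}\prod_i(1-kt_i/2)^{-1}\le e^{5k/4}.$$
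Since $|\omega|\le k^{3/2}$, the integrand in $g_0$ has Fourier norm at most
$$\sum_{l<D}\frac{(Ck)^l\,\mathbb ET^l}{l!}\le(4C)^De^{5k/4}.$$

Finally, the domain of integration has volume at most $e^{25k/2}(2\pi/k)^{q/2}$. Multiplying by $c_A$ gives $e^{25k/2}\prod_{s_i>1/k}(ks_i)^{1/2}\le e^{13k}$. Hence $\|g_0\|_{\mathcal F}\le e^{Ck}$. ∎

**Proof of Theorem 3.** Let $\Phi(t)=\frac2\pi\int_0^t(\sin s/s)^2ds$. This function is odd, increasing, 1-Lipschitz and bounded by $1$. Also $\Phi(t)\ge0.45\min(t,1)$ for $t\ge0$. With $k\ge4$ and $\Omega=k^{3/2}/2$, put
$$G=\Phi(\Omega F)=\frac2\pi\int_0^{2\Omega}\Big(1-\frac\omega{2\Omega}\Big)\frac{\sin(\omega F)}\omega\,d\omega.$$
Whenever $YF(X)\ge\gamma$, we have $YG(X)\ge\kappa:=0.45\min(\Omega\gamma,1)$.

On $2\mathbb B$, the range $\omega<e^{-k}$ contributes at most $3e^{-k}$. The rest of the range has $d\omega/\omega$ measure at most $2k$. By Lemma 6, $G$ is within $5ke^{-k}$ of a function of Fourier norm $e^{Ck}$. Lemma 3 with $T=\Omega S^{1/2}$ then gives a network of norm at most $e^{C_1k}$ that is within $40ke^{-k}$ of $G$ on $\mathbb B$.

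Take $k=\lfloor\ln n/(8C_1)\rfloor$. If $n\ge\gamma^{-C}$ with $C$ large enough, then $k\ge4$ and $40ke^{-k}\le\gamma/5\le\kappa/2$. Moreover $n^{1/8}\ln n/(\kappa\sqrt n)\le Cn^{-1/4}$. Lemma 1 with $B=n^{1/8}$ completes the proof. ∎

## Appendix F: Proof of Theorem 4

**(1) Noise on the line.** Put $\tau=120\gamma\sqrt k$, so that $k\tau\le2\varepsilon/3\le1/6$. Let $I=\{t:\tau\le|t|\le1\}$.

For a polynomial $p$ of degree at most $k$, Bernstein's inequality gives $|p'|\le1.04k\sup_{[-1,1]}|p|$ on $[-\tau,\tau]$. It follows first that $\sup_{[-1,1]}|p|\le1.3\sup_I|p|$, and then that
$$|p(\tau)-p(-\tau)|\le3k\tau\sup_I|p|.$$
By Hahn–Banach, there is a signed measure $\nu=\nu_+-\nu_-$ on $I$, of total variation at most $3k\tau$, with $p(\tau)-p(-\tau)=\int p\,d\nu$ for all such $p$.

Give label $+1$ to the measure $\delta_\tau+\nu_-$ and label $-1$ to $\delta_{-\tau}+\nu_+$. Normalize the total mass to obtain a random pair $(t,Y)$. Then $\mathbb E[Yp(t)]=0$ whenever $\deg p\le k$. Also $\mathbb P(Y\ne\mathrm{sgn}\,t)\le3k\tau/2\le\varepsilon$.

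**(2) The teacher.** Let $d=2k+2$ and $X=\Theta/\sqrt{2+t}$, where $\Theta$ is an independent uniform point of the unit sphere. For a uniform unit vector $u$, we have $\mathbb E_u\sigma(u^\top x)=c_d|x|$ with $(2\pi d)^{-1/2}\le c_d\le1$. Thus
$$F_0(x)=\tfrac12c_d\big(2^{-1/2}-|x|\big)$$
is a mixture of neurons of total weight at most $1$. The value $F_0(X)$ has the sign of $t$, and
$$|F_0(X)|\ge\frac{|t|}{4\cdot3^{3/2}\sqrt{8\pi k}}\ge1.1\gamma.$$
Discretizing the mixture gives the required $F\in\mathcal H_2$.

**(3) Correlation with neurons.** By rotation invariance, it suffices to consider neurons that depend only on $s=(X_1,X_2)$. Given $t$, the density of $s$ on the disc $|s|^2<1/3$ is
$$\frac k\pi(2+t)\big(1-(2+t)|s|^2\big)^{k-1}.$$
This is a polynomial in $t$ of degree at most $k$, so the disc contributes nothing to the correlation. Its complement has conditional probability $(1-(2+t)/3)^k\le(2/3)^k$. Neurons with unit weight vectors are bounded by $\sqrt2$, so $\alpha\le\sqrt2\,(2/3)^k$. Apply Lemma 2. ∎

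## Appendix G: Proof of Theorem 5

Let $h\in\mathcal H_2$. Sample $\lceil16\gamma^{-2}\ln(4n)\rceil$ of its neurons according to their weights. By Hoeffding's inequality and a union bound, some $h'\in\mathcal H_2$ of that width satisfies $|h'(x_i)-h(x_i)|\le\gamma/2$ for all $i$.

A block has room for these neurons and for the constant neuron. After rescaling its layers, a block computing $b\,\sigma(g)$ has penalty $|b|\,\|g\|_*$.

**(1)** Let $F\in\mathcal H_2$, with sampled version $F'$. Let $G$ be the truncation of $F/\gamma$ to $[-1,1]$. On the sample, $G$ is within $1/2$ of
$$\gamma^{-1}\sigma(F'+\gamma)-\gamma^{-1}\sigma(F'-\gamma)-1.$$
This is a sum of three blocks with total penalty at most $3/\gamma$. Apply Lemma 1 with $\kappa=1$.

**(2)** If $F\in\mathcal H_3$, then $F=\sum_ja_j\sigma(h_j)$ with $h_j\in\mathcal H_2$ and $\sum_j|a_j|\le1$. On the sample, $F$ is within $\gamma/2$ of $\sum_ja_j\sigma(h_j')$. Apply Lemma 1 with $G=F/\sqrt2$, $\kappa=\gamma/\sqrt2$ and $B=1$. ∎

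## Appendix H: Proof of Theorem 6

**(1) A polynomial in the rounded coordinates.** Let $T$ consist of the first $d$ columns of $W_1$, with column norms $c_i$. Each row has at most $r$ nonzero entries, so
$$|Tv|^2\le r\sum_ic_i^2v_i^2,\qquad\sum_ic_i^2\le1.\tag{7}$$
Obtain $x^\circ$ by rounding $x$ and then zeroing the coordinates with $c_i<\eta$. By (7), $|F(x)-F(x^\circ)|\le\sqrt{2r}\,\eta=\delta:=\gamma/80$.

The set $\mathcal X\subset\mathbb B$ of all points $x^\circ$ is closed under zeroing coordinates. Its points are described by at most $2\eta^{-3}$ indicators of pairs (coordinate, nonzero value). A function of $j$ coordinates has degree at most $j$ in these indicators.

Partition $\mathcal X$ by the values of the $k=\lceil\gamma^{-2/3}\rceil$ coordinates with the largest $c_i$. By (7), each $g_i$ of Lemma 5 varies by at most $2\sqrt{r/k}$ on a part. Each $g_i$ has degree at most $r$, and the indicator of a part has degree at most $k$.

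Apply Lemma 5 on each part, with $\varphi$ equal to truncation to $[-\gamma,\gamma]$. We obtain a polynomial $P$ of degree at most $\Gamma(\gamma)\gamma^{-2/3}$ with
$$|P(x^\circ)-\varphi(F(x))|\le11\delta\le\gamma/4.$$
A standard majority polynomial of degree $O(\ln(1/\gamma))$ maps $[-5/4,5/4]$ into $[-1,1]$, and maps $\pm[3/4,5/4]$ to within $\gamma$ of $\pm1$. Compose it with $P/\gamma$. The result $p^*$ has degree at most $D$, is bounded by $1$ on $\mathcal X$, and satisfies $\mathbb E|p^*(X^\circ)-Y|\le2\varepsilon+\gamma$.

**(2) Learning it.** Discard the monomials of $p^*$ that vanish on $\mathcal X$. By Möbius inversion, each remaining multilinear coefficient is at most $2^D$ in absolute value. There are at most $(1+2\eta^{-3})^D$ of them, and each monomial has kernel norm at most $1$. So $x\mapsto p^*(x^\circ)$ has kernel norm at most $B$.

Since $|S(x)|\le\eta^{-2}$, we have $K(x,x)\le(1+\eta^{-2})^D$. After $N$ steps, stochastic gradient descent has expected excess loss at most $B\sqrt{\max_xK(x,x)/N}\le\gamma$ [18, Chapter 14]. A random threshold errs with probability at most $|p(X)-Y|/2$. The expected test error is therefore at most $\varepsilon+\gamma$. The running time is polynomial in $d$ and $N$.

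**(3) Lower bound.** Let $k$ be the largest odd integer with $(2k)^{3/2}\le1/\gamma$. Let $X=z/\sqrt{2k}$, with $z$ uniform on $\{-1,1\}^{2k}$. For a set $I$ of $k$ coordinates, put
$$F_I(x)=\frac1{2k}\sum_{i\in I}\big(\sigma(x_i)-\sigma(-x_i)\big).$$
Then $F_I\in\mathcal H_2$ has filter size $1$, and $|F_I(X)|\ge\gamma$.

The majority of $k$ bits has correlation of magnitude $2^{1-k}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}$ with their parity. So, with the right sign, the label $Y=\pm\prod_{i\in I}z_i$ satisfies Assumption 1 with $1-2\varepsilon\ge(2k)^{-1/2}$. A learner with expected error at most $\varepsilon+\gamma$ must then have expected correlation at least $1/(3\sqrt k)$ with $Y$.

We finish with the orthogonality argument of [19]. There are at least $2^k$ sets $I$, and their labels are orthonormal. Answer each $[-1,1]$-valued query as if the label were an independent fair sign. By Bessel's inequality, this answer is within $2^{-k/3}$ of the truth for all but $2^{2k/3}$ sets. After $2^{k/4}$ queries, all answers are still valid except for a $2^{-k/12}$ fraction of the sets.

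The output produced from these answers has average absolute correlation at most $2^{-k/2}$ with the labels. Hence, for some $I$, the learner's expected correlation is at most $2^{-k/12}+2^{-k/2}$. For large $k$ this is less than $1/(3\sqrt k)$. Since $k\ge c\gamma^{-2/3}$, the claim follows. ∎
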